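# Statistical Optimization in High Dimensions: A Short Proof of the PCA Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear optimization with constraint vectors that lie in an unknown $d$-dimensional subspace and are observed in Gaussian noise. Xu, Caramanis and Mannor (2012) proved that principal component analysis, followed by robust optimization, returns a point that violates few of the true constraints. We give a short proof of their theorem. Instead of showing that most constraint vectors are recovered accurately, we measure the recovery error only along the returned point. The argument then reduces to a dimension count and the triangle inequality. It implies the original bound with its stated constants, and removes the dependence on $d$.

## 1 Introduction

When the constraints of an optimization problem are estimated from data, its solution depends on the estimation error and may exploit it. Robust optimization (Ben-Tal & Nemirovski, 1999) guards against this by imposing a margin. Xu et al. (2012) showed that in high dimensions, a margin much smaller than the noise vectors already protects most constraints. Their main result, Theorem 4 of that paper, treats constraints that are first denoised by principal component analysis (PCA). Its proof compares the energy of the data in the true and estimated subspaces, bounds the cross terms, and splits the error of each constraint vector into two orthogonal parts. It concludes that most of these vectors are recovered to within the margin.

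In this paper we bypass the recovery of individual constraints. Feasibility of a point $\mathbf{x}$ depends on the error matrix only through its product with $\mathbf{x}$. The operator norm of that matrix therefore bounds the number of violations, and this norm is easy to estimate.

The ingredients are known. Xu et al. (2012) themselves count violations along the solution when they analyze methods without PCA. That truncating the singular value decomposition recovers a low-rank matrix to within twice the operator norm of the noise is standard (Achlioptas & McSherry, 2007; Luo et al., 2021, Equation (2)). So is the bound on the norm of a Gaussian matrix (Davidson & Szarek, 2001). Our contribution is to combine them so that they yield the full theorem, and a bound free of $d$, with no analysis of individual rows. We prove each ingredient below. Beyond elementary linear algebra and probability, we quote only Slepian's inequality.

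Theorem numbers and comparisons refer to the 2012 paper. We did not have access to the full text of its journal version (Xu et al., 2016).

## 2 Problem Setup

The goal is to minimize $\mathbf{c}^\top\mathbf{x}$ over a known set $\mathcal{X}\subseteq\mathbb{R}^p$, subject to $\mathbf{a}_i^\top\mathbf{x}\le b_i$ for $i=1,\dots,m$. In place of $\mathbf{a}_i$ we are given $\tilde{\mathbf{a}}_i=\mathbf{a}_i+\mathbf{n}_i$, where the $\mathbf{n}_i$ are independent $\mathcal{N}(0,\sigma^2I_p)$ vectors and $\sigma>0$. Let $A$, $N$ and $\tilde A=A+N$ be the $m\times p$ matrices with rows $\mathbf{a}_i^\top$, $\mathbf{n}_i^\top$ and $\tilde{\mathbf{a}}_i^\top$. For a matrix, $\|\cdot\|$ denotes the operator norm.

Let $\mathbf{w}_1,\dots,\mathbf{w}_p$ be an orthonormal eigenbasis of $\tilde A^\top\tilde A$, with eigenvalues $s_1^2\ge\dots\ge s_p^2$, where $s_j\ge0$ and ties are broken arbitrarily. For $1\le d\le p$, let $P$ be the orthogonal projection onto the span of the principal components $\mathbf{w}_1,\dots,\mathbf{w}_d$. The denoised vectors $\hat{\mathbf{a}}_i=P\tilde{\mathbf{a}}_i$ form the rows of $\hat A=\tilde AP$.

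Xu et al. (2012) study three formulations. Each minimizes $\mathbf{c}^\top\mathbf{x}$ over $\mathcal{X}$, subject to the following constraints for $i=1,\dots,m$, where $\gamma>0$.

**Nominal Method:**
$$\tilde{\mathbf{a}}_i^\top\mathbf{x}\le b_i. \tag{1}$$

**Robust Method:**
$$\tilde{\mathbf{a}}_i^\top\mathbf{x}+\gamma\|\mathbf{x}\|_2\le b_i. \tag{2}$$

**PCA Method:**
$$\hat{\mathbf{a}}_i^\top\mathbf{x}+\gamma\|\mathbf{x}\|_2\le b_i. \tag{3}$$

We have written the robust constraints in closed form, using $\sup_{\|\boldsymbol{\delta}\|_2\le\gamma}\boldsymbol{\delta}^\top\mathbf{x}=\gamma\|\mathbf{x}\|_2$. Fix $\theta\in(0,1)$, let $\tau\triangleq\max(p/m,1)$, and define
$$\kappa\triangleq\sigma\left(1+\sqrt{\tau}+\sqrt{\frac{2\log(1/\theta)}{m}}\right),\qquad \nu\triangleq\Big(\frac1m\sum_{i=1}^m\|\mathbf{a}_i\|_2^2\Big)^{1/2}.$$

The theorem to be proved (Xu et al., 2012, Theorem 4) reads as follows. If $\operatorname{rank}A\le d$, then with probability at least $1-\theta$, the optimal solution $\mathbf{x}_d^*$ of the PCA method satisfies
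$$\frac1m\sum_{i=1}^m\mathbf{1}(\mathbf{a}_i^\top\mathbf{x}_d^*>b_i)\le\frac{5\sqrt d\,\kappa\nu+d\kappa^2}{\gamma^2}. \tag{4}$$

## 3 A Technical Lemma

Randomness enters only through the following classical estimate (Davidson & Szarek, 2001, Theorem II.13). Xu et al. (2012) quote it without proof. We include a proof so that nothing rests on their lemmas. The comparison with an auxiliary scalar Gaussian is a standard device (see Gordon, 1988).

**Proposition 1.** *With probability at least $1-\theta$, we have $\|N\|\le\sqrt m\,\kappa$.*

*Proof.* We use Slepian's inequality (Slepian, 1962; see also Ledoux & Talagrand, 1991, Section 3.3).

**Lemma 1.** *Let $X$ and $Y$ be centered Gaussian vectors in $\mathbb{R}^n$ with $\mathbb{E}X_k^2=\mathbb{E}Y_k^2$ and $\mathbb{E}X_kX_l\ge\mathbb{E}Y_kY_l$ for all $k,l$. Then $\Pr(\max_kX_k>r)\le\Pr(\max_kY_k>r)$ for every real $r$.*

Let $G=N/\sigma$. Take standard Gaussians $\xi\in\mathbb{R}$, $\mathbf{g}\in\mathbb{R}^m$ and $\mathbf{h}\in\mathbb{R}^p$, independent of each other and of $G$. For unit vectors $\mathbf{u}\in\mathbb{R}^m$ and $\mathbf{v}\in\mathbb{R}^p$, set
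$$X_{\mathbf{u},\mathbf{v}}=\mathbf{u}^\top G\mathbf{v}+\xi,\qquad Y_{\mathbf{u},\mathbf{v}}=\mathbf{u}^\top\mathbf{g}+\mathbf{v}^\top\mathbf{h}.$$
Both processes have variance $2$. At indices $(\mathbf{u},\mathbf{v})$ and $(\mathbf{u}',\mathbf{v}')$, the covariance of $X$ minus that of $Y$ is $(1-\mathbf{u}^\top\mathbf{u}')(1-\mathbf{v}^\top\mathbf{v}')\ge0$. Apply Lemma 1 to the first $n$ terms of a dense sequence of indices, and let $n\to\infty$. This shows that $\|G\|+\xi$ is stochastically dominated by $\|\mathbf{g}\|_2+\|\mathbf{h}\|_2$. Hence, for $t>0$,
$$e^{t^2/2}\,\mathbb{E}e^{t\|G\|}\le\mathbb{E}e^{t\|\mathbf{g}\|_2}\;\mathbb{E}e^{t\|\mathbf{h}\|_2}.$$
With $r=\sqrt m+t$, the inequality $\|\mathbf{g}\|_2\le r/2+\|\mathbf{g}\|_2^2/(2r)$ gives
$$\mathbb{E}e^{t\|\mathbf{g}\|_2}\le e^{tr/2}(1-t/r)^{-m/2}=e^{tr/2}(1+t/\sqrt m)^{m/2}\le e^{t\sqrt m+t^2/2}.$$
The same holds for $\mathbf{h}$ with $p$ in place of $m$, so $\mathbb{E}e^{t\|G\|}\le e^{t(\sqrt m+\sqrt p)+t^2/2}$. By Markov's inequality,
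$$\Pr\big(\|G\|>\sqrt m+\sqrt p+t\big)\le e^{-t^2/2}.$$
Take $t=\sqrt{2\log(1/\theta)}$ and use $p\le m\tau$. □

We also record how violations will be counted. For any $M\in\mathbb{R}^{m\times p}$, $\mathbf{x}\in\mathbb{R}^p$ and $\gamma>0$,
$$\#\{i:(M\mathbf{x})_i>\gamma\|\mathbf{x}\|_2\}\le\|M\|^2/\gamma^2. \tag{5}$$
The set is empty if $\mathbf{x}=\mathbf{0}$. Otherwise each of its indices contributes more than $\gamma^2\|\mathbf{x}\|_2^2$ to $\|M\mathbf{x}\|_2^2$, which is at most $\|M\|^2\|\mathbf{x}\|_2^2$. Since (5) holds for every $\mathbf{x}$, it does not matter that the solution depends on the noise.

## 4 The Nominal and Robust Methods

We first apply (5) to the two methods without PCA. This section is not needed for the proof of (4), but it shows the pattern that the proof follows.

**Theorem 1.** *With probability at least $1-\theta$, every $\mathbf{x}$ satisfying (1) and every $\mathbf{y}$ satisfying (2) obey*
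$$\frac1m\sum_{i=1}^m\mathbf{1}(\mathbf{a}_i^\top\mathbf{x}>b_i+c)\le\frac{\kappa^2\|\mathbf{x}\|_2^2}{c^2}\quad\text{for all }c>0,\qquad \frac1m\sum_{i=1}^m\mathbf{1}(\mathbf{a}_i^\top\mathbf{y}>b_i)\le\frac{\kappa^2}{\gamma^2}.$$

*Proof.* An index counted in the first sum satisfies $(-N\mathbf{x})_i>c$, so we may assume $\mathbf{x}\ne\mathbf{0}$. An index counted in the second satisfies $(-N\mathbf{y})_i>\gamma\|\mathbf{y}\|_2$. Apply (5) to $M=-N$, with margins $c/\|\mathbf{x}\|_2$ and $\gamma$ respectively, and use Proposition 1. □

A number in $[0,1]$ is at most its square root, so these bounds imply Theorems 1 and 2 of Xu et al. (2012).

## 5 The Dimensionality Reduction Method

We now prove the main result, by the same count with a different error matrix.

**Theorem 2.** *Suppose $\operatorname{rank}A\le d$. With probability at least $1-\theta$, for every $\gamma>0$ and every $\mathbf{x}$ satisfying (3),*
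$$\frac1m\sum_{i=1}^m\mathbf{1}(\mathbf{a}_i^\top\mathbf{x}>b_i)\le\frac{(\kappa+\min(\kappa,\nu))^2}{\gamma^2}\le\frac{3\kappa\nu+\kappa^2}{\gamma^2}.$$
*In particular, since $d\ge1$, the bound (4) holds.*

### 5.1 Proof of Theorem 2

Work on the event $\|N\|\le\sqrt m\,\kappa$ of Proposition 1, and let $Q=I-P$.

First, the part of the data that PCA discards is no larger than the noise: $\|\tilde AQ\|\le\|N\|$. This is a case of Weyl's inequality, and we recall the usual argument. If $d=p$, then $Q=0$. Otherwise, since $\operatorname{rank}A\le d$, the span of $\mathbf{w}_1,\dots,\mathbf{w}_{d+1}$ contains a unit vector $\mathbf{z}$ with $A\mathbf{z}=\mathbf{0}$, and
$$\|\tilde AQ\|=s_{d+1}\le\|\tilde A\mathbf{z}\|_2=\|N\mathbf{z}\|_2\le\|N\|. \tag{6}$$

Next, write the error in two ways:
$$A-\hat A=\tilde AQ-N=AQ-NP.$$
The first form has norm at most $2\|N\|$, and the second at most $\|A\|+\|N\|$. By Cauchy–Schwarz, $\|A\|\le\sqrt m\,\nu$. Thus
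$$\|A-\hat A\|\le\sqrt m\,\big(\kappa+\min(\kappa,\nu)\big). \tag{7}$$

Finally, if $\mathbf{x}$ satisfies (3) and $\mathbf{a}_i^\top\mathbf{x}>b_i$, then $((A-\hat A)\mathbf{x})_i>\gamma\|\mathbf{x}\|_2$. Hence (5) and (7) give the first inequality of the theorem. The second follows on expanding the square, because $\min(\kappa,\nu)\le\nu$ and $\min(\kappa,\nu)^2\le\kappa\nu$. □

### 5.2 Conservatism

Reversing the sign of the error shows that a point which satisfies the true constraints with a larger margin also satisfies most constraints of the PCA method. This implies Theorem 5 of Xu et al. (2012), whose bound is the right-hand side of (4) with $\tilde\gamma-\gamma$ in place of $\gamma$.

**Theorem 3.** *Suppose $\operatorname{rank}A\le d$ and $\tilde\gamma>\gamma$. With probability at least $1-\theta$, every $\mathbf{x}$ with $\mathbf{a}_i^\top\mathbf{x}+\tilde\gamma\|\mathbf{x}\|_2\le b_i$ for all $i$ satisfies*
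$$\frac1m\sum_{i=1}^m\mathbf{1}\big(\hat{\mathbf{a}}_i^\top\mathbf{x}+\gamma\|\mathbf{x}\|_2>b_i\big)\le\frac{(\kappa+\min(\kappa,\nu))^2}{(\tilde\gamma-\gamma)^2}.$$

*Proof.* Each index counted on the left satisfies $((\hat A-A)\mathbf{x})_i>(\tilde\gamma-\gamma)\|\mathbf{x}\|_2$. Apply (5) and (7). □

## 6 Discussion

Inequality (5) and Section 5.1 replace Lemmas 2 and 3 of Xu et al. (2012), together with the argument that combines them. The probabilistic input is the same in both proofs.

The closest alternative we know keeps their row-by-row count, which bounds the number of violations by $\|A-\hat A\|_F^2/\gamma^2$, and inserts a standard Frobenius-norm estimate. The bound $\|A-\hat A\|_F^2\le8d\|N\|^2$ and its refinement to $5d\|N\|^2$ (Luo et al., 2021, Equation (3) and Theorem 1) do not by themselves give (4) when $\nu$ is small. One can cover every $\nu$ by combining
$$\|A-\hat A\|_F^2=\|AQ\|_F^2+\|NP\|_F^2,\qquad \|NP\|_F^2\le d\|N\|^2,$$
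$$\|AQ\|_F\le\min\big(\|A\|_F,\,2\sqrt d\,\|N\|\big).$$
That route still uses a count, the estimate (6) and the triangle inequality. It adds an orthogonal decomposition and two conversions between norms, which our proof avoids. It also cannot remove the factor $d$: when $A=0$, we have $\|A-\hat A\|_F^2=\sum_{j\le d}s_j^2\ge(d/p)\|N\|_F^2$, and the last quantity has mean $md\sigma^2$.

Omitting these steps therefore strengthens the conclusion. By Theorem 2, the margin $\gamma=2\kappa/\sqrt\varepsilon$ keeps the fraction of violated constraints at most $\varepsilon$, whatever the intrinsic dimension and the size of the signal. This is only twice the margin that Theorem 1 requires for the robust method.
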